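\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\title{A Short Proof that an Equilibrium of a Rank-1 Bimatrix Game\\
Can Be Found in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bimatrix game has rank one if its two payoff matrices add up to a
matrix of rank one. Adsul, Garg, Mehta, Sohoni and von Stengel proved
that one exact Nash equilibrium of any such game with rational payoffs,
degenerate or not, can be computed in polynomial time. This paper gives
a short proof of that theorem in three steps:
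(1)~A plain binary search solves two zero-sum games with nearly equal
parameters.
(2)~A convex combination of the two solutions is nearly an equilibrium
of the given game.
(3)~Two linear programs turn it into an exact equilibrium.
The proof relies only on the minimax theorem, Cramer's rule, and
polynomial-time linear programming. It needs no information on how the
solutions of a zero-sum game vary with a parameter.
\end{abstract}

\section{Introduction}
\label{s-intro}

A game-theoretic model is most useful when its equilibria can be
computed. For two-player zero-sum games, linear programming does this in
polynomial time. For general bimatrix games, finding a Nash equilibrium
is PPAD-complete \citep{CDT2009}. \citet{KT2010} proposed to measure how
far a game $(A,B)$ is from being zero-sum by the rank of $A+B$, and
asked whether games of rank~1 can be solved in polynomial time. For any
fixed rank of three or more, the problem is PPAD-hard \citep{Mehta2018}.

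\citet{AGMS2011} answered the question affirmatively, by a binary search
along a path of equilibria of parameterized games. \citet{GJM2011}
extended the method to games whose strategy sets are polytopes. Both
papers develop the path under a nondegeneracy assumption.
\citet{AGMSvS}, referred to below as AGMSvS, gave a new proof that
treats degenerate games directly, using the theory of parameterized
linear programs of \citet{AM1992}. Two related results concern variants
of the problem. \citet{MVY2015} find a symmetric equilibrium of a
symmetric rank-1 game. They replace the path by a one-dimensional
fixed-point problem, whose fixed points they show to be rational.
\citet{PP2024} build on the structural results of AGMSvS to learn an
$\varepsilon$-approximate equilibrium of a rank-1 game in
$O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations.

We give a short proof of the main theorem of AGMSvS (their Theorem~19):
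one exact equilibrium of any rank-1 game with rational payoffs can be
found in polynomial time. We keep their parameterized zero-sum games and
the idea of a binary search. The exact algorithms above use the search
to locate a parameter value that belongs to an equilibrium, and most of
the proof of AGMSvS serves to show that such a value is reached and
recognized. Our algorithm does not try to reach it. It stops after a
number of steps that is known in advance, and \emph{averages} the
solutions at the two ends of the search interval. These two solutions
may be far apart, but a one-line calculation shows that the right
average is almost an equilibrium. The remaining error is removed by a
rounding step that works for any bimatrix game. The other results of
AGMSvS, such as the enumeration of all equilibria, are not the subject
of this paper.

Section~\ref{s-prelims} gives the notation and the two standard results
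that we use, and compares our proof with that of AGMSvS.
Section~\ref{s-round} describes the rounding step, and
Section~\ref{s-param} the averaging step. Section~\ref{s-main} combines
them into the algorithm and proves the theorem. An example in
Section~\ref{s-example} shows that rounding cannot be left out.
Section~\ref{s-conclusions} has some closing remarks.

\section{Bimatrix games and the equilibrium gap}
\label{s-prelims}

This section recalls a classical function whose zeros give Nash
equilibria. Vectors are columns, $\zero$ and $\one$ are the all-zero and
all-one vectors, and inequalities between vectors are meant
componentwise. In an $m\times n$ bimatrix game $(A,B)$, players 1 and~2
choose mixed strategies from
\[
X=\{x\in\reals^m\mid x\ge\zero,\ \one\T x=1\},\qquad
Y=\{y\in\reals^n\mid y\ge\zero,\ \one\T y=1\}
\]
and receive $x\T Ay$ and $x\T By$. The pair $(x,y)$ is a \emph{Nash
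equilibrium} if neither player can gain by changing only their own
strategy. Consider the polyhedra
\[
P=\{(x,v)\in X\times\reals\mid B\T x\le\one v\},\qquad
Q=\{(y,u)\in Y\times\reals\mid Ay\le\one u\}.
\]
The \emph{gap} of $p=(x,v)\in P$ and $q=(y,u)\in Q$ is
\begin{equation}
\label{gap}
g(p,q)=u+v-x\T(A+B)y\,.
\end{equation}
The following observation is due to \citet{MS1964}.

\begin{Lemma}
\label{l-gap}
Let $p=(x,v)\in P$ and $q=(y,u)\in Q$. Then $g(p,q)\ge0$. If $g(p,q)=0$,
then $(x,y)$ is a Nash equilibrium of $(A,B)$.
\end{Lemma}

\begin{proof}
We have $g(p,q)=(u-x\T Ay)+(v-x\T By)$. No strategy of player~1 earns
more than $u$ against $y$, and no strategy of player~2 earns more than
$v$ against $x$. So both terms are nonnegative, and if both are zero
then neither player can gain.
\end{proof}

We use two textbook results without proof.
\begin{itemize}
\item
\emph{The minimax theorem} \citep{vN1928}. For every
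$M\in\reals^{m\times n}$ there are $x\in X$, $y\in Y$ and $w\in\reals$
with $My\le\one w$ and $M\T x\ge\one w$.
\item
\emph{Polynomial-time linear programming} (\citealp{Kh1979}; see
\citealp[Chapters 13 and 14]{Schrijver}). For rational data, each of the
following can be found in time polynomial in the bit length of the data:
a solution of a feasible system of linear equations and inequalities; an
optimal vertex of a linear program (LP) that has one.
\end{itemize}

The theorem of AGMSvS assumes the same kind of LP solver. Their proof
(their Sections 3--5) then divides the parameter axis at the breakpoints
of a parameterized LP. With results of \citet{AM1992}, it describes the
optimal faces at and between the breakpoints, and shows that they form a
connected chain. It proves an intermediate value property for that
chain, and bounds the distance between breakpoints. Each step of the
search solves three or four LPs, in order to identify the current face,
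test it for an equilibrium, and move to its end. Of these arguments, we
retain only a bound on determinants. Breakpoints, optimal faces and
continuity in the parameter do not occur in our proof, and each step of
the search solves one linear system and tests one sign.

\section{Rounding to vertices}
\label{s-round}

In this section the game $(A,B)$ may have any rank. We assume that its
payoffs are integers of absolute value at most $K$, where $K\ge1$, and
let
\begin{equation}
\label{Delta}
d=\max\{m,n\}+1,\qquad \Delta=(dK)^d.
\end{equation}
It is well known that an approximate equilibrium of a bimatrix game with
exponentially small error can be made exact in polynomial time (see, for
example, \citealp{EY2010}). The next lemma proves this in the form that
we need. It applies one round of the alternating minimization that is
standard in bilinear programming \citep{Konno1976}.

\begin{Lemma}
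\label{l-round}
Let $p\in P$ and $q\in Q$ with $g(p,q)<1/\Delta^2$. Then $g(\cdot,q)$
attains its minimum over $P$ at a vertex $p^*$, and $g(p^*,\cdot)$
attains its minimum over $Q$ at a vertex $q^*$. Any such vertices
satisfy $g(p^*,q^*)=0$.
\end{Lemma}

\begin{proof}
The gap is nonnegative and affine in each argument, and $P$ and $Q$
contain no line. So both minimizations are LPs with an optimal vertex,
and
\begin{equation}
\label{descent}
0\le g(p^*,q^*)\le g(p^*,q)\le g(p,q)<1/\Delta^2 .
\end{equation}
The vertex $p^*$ solves a nonsingular system of $m+1$ constraints of $P$
written as equations, whose data are integers of absolute value at
most~$K$. Let $\alpha$ be the absolute value of its determinant. Then
$1\le\alpha\le d!\,K^d\le\Delta$, and $\alpha p^*$ is an integer vector
by Cramer's rule. Likewise, $\beta q^*$ is an integer vector for some
integer $\beta$ with $1\le\beta\le\Delta$. Hence
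$\alpha\beta\,g(p^*,q^*)$ is an integer by (\ref{gap}). It lies in
$[0,1)$ by (\ref{descent}), so it is zero.
\end{proof}

\section{Parameterized zero-sum games}
\label{s-param}

It remains to find a pair with a small gap. From now on,
\[
A+B=ab\T,\qquad a\in\reals^m,\quad b\in\reals^n,
\]
so that $B\T x=b\,(x\T a)-A\T x$ and $x\T(A+B)y=(x\T a)(b\T y)$. As in
\citet{AGMS2011}, we write down the conditions $p\in P$, $q\in Q$ and
$g(p,q)=0$, and replace $x\T a$ in them by a parameter~$\lambda$. Call
$z=(\lambda,x,v,y,u)$ a \emph{solution at}~$\lambda$ if
\begin{equation}
\label{feas}
x\in X,\qquad y\in Y,\qquad b\lambda-A\T x\le\one v,\qquad Ay\le\one u
\end{equation}
and
\begin{equation}
\label{tight}
u+v=\lambda\,b\T y\,.
\end{equation}
For fixed $\lambda$, this is a linear system in $x,v,y,u$. It describes
the optimal strategies in a zero-sum game, and is therefore feasible.

\begin{Lemma}
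\label{l-exist}
For every $\lambda\in\reals$ there is a solution at $\lambda$.
\end{Lemma}

\begin{proof}
Take $x,y,w$ from the minimax theorem for $M=A-\one\lambda b\T$, and let
$v=-w$ and $u=w+\lambda b\T y$. Then (\ref{tight}) holds, and
$M\T x\ge\one w$ and $My\le\one w$ are the two inequalities in
(\ref{feas}).
\end{proof}

The error made in replacing $x\T a$ by $\lambda$ is
\[
h(z)=x\T a-\lambda\,,
\]
which is a linear function of $z$. The next lemma is the main step. It
says that two errors of opposite sign can be cancelled by averaging, at
the price of a gap that is small when the two parameters are close.
Averaging the two solutions that bracket a binary search is a familiar
device in Lagrangian relaxation, used for example by \citet{JV2001}. Our
contribution is to observe that, together with Lemma~\ref{l-round}, it
replaces the analysis of the parameterized LP.

\begin{Lemma}
\label{l-mix}
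Let $|b_j|\le K$ for all $j$. Let $\lo z$ and $\hi z$ be solutions at
$\lo\lambda$ and $\hi\lambda$, where $\lo\lambda\le\hi\lambda$ and
\begin{equation}
\label{signs}
h(\lo z)\ge0\ge h(\hi z)\,.
\end{equation}
Let $\theta=h(\lo z)/(h(\lo z)-h(\hi z))$, with $\theta=0$ if the
denominator is zero, and let
\begin{equation}
\label{mix}
z=(\lambda,x,v,y,u)=(1-\theta)\,\lo z+\theta\,\hi z\,.
\end{equation}
Then $p=(x,v)\in P$ and $q=(y,u)\in Q$, and
$g(p,q)\le K(\hi\lambda-\lo\lambda)$.
\end{Lemma}

\begin{proof}
By (\ref{signs}) and the choice of $\theta$, we have $\theta\in[0,1]$
and $h(z)=0$, that is, $\lambda=x\T a$. The conditions (\ref{feas}) are
linear in all of $z$, including $\lambda$, so they hold for the convex
combination~$z$. Because $\lambda=x\T a$, they state that $p\in P$ and
$q\in Q$. Let $\lo y$ and $\hi y$ be the strategies of player~2 in
$\lo z$ and $\hi z$. Equation (\ref{tight}) for $\lo z$ and $\hi z$
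gives
\begin{equation}
\label{key}
g(p,q)=u+v-\lambda\,b\T y
=(1-\theta)(\lo\lambda-\lambda)\,b\T\lo y
+\theta\,(\hi\lambda-\lambda)\,b\T\hi y\,.
\end{equation}
This is at most $K(\hi\lambda-\lo\lambda)$, because
$\lambda\in[\lo\lambda,\hi\lambda]$ and $|b\T\lo y|,|b\T\hi y|\le K$.
\end{proof}

\section{Finding an exact equilibrium of a rank-1 game}
\label{s-main}

Figure~\ref{f-alg} shows the algorithm. Lines 1--4 find two solutions
that satisfy (\ref{signs}) and have close parameters, line~5 averages
them, and lines 6 and~7 round the result. Wherever there is more than
one solution or optimal vertex, any of them may be taken. For that
reason, degenerate games need no separate treatment.

\begin{figure}[htb]
\hrule\medskip
\noindent
\textbf{Input:} $A,a,b$ with integer entries. Let $B=-A+ab\T$, let $K$
be the least positive integer that bounds the absolute values of all
entries of $A,B,a,b$, and let $\Delta$ be as in (\ref{Delta}).

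\medskip\noindent
\renewcommand{\arraystretch}{1.25}%
\begin{tabular}{@{}r@{\quad}l}
1 & $\lo z\leftarrow$ a solution at $-K$;\quad
    $\hi z\leftarrow$ a solution at $K$\\
2 & \textbf{while} $K(\hi\lambda-\lo\lambda)\ge1/\Delta^2$ \textbf{do}\\
3 & \qquad $z\leftarrow$ a solution at $(\lo\lambda+\hi\lambda)/2$\\
4 & \qquad \textbf{if} $h(z)\ge0$ \textbf{then} $\lo z\leftarrow z$
    \textbf{else} $\hi z\leftarrow z$\\
5 & $q\leftarrow$ the part $(y,u)$ of the average (\ref{mix}) of
    $\lo z$ and $\hi z$\\
6 & $p^*=(x^*,v^*)\leftarrow$ a vertex of $P$ that minimizes
    $g(\cdot,q)$\\
7 & $q^*=(y^*,u^*)\leftarrow$ a vertex of $Q$ that minimizes
    $g(p^*,\cdot)$
\end{tabular}

\medskip\noindent
\textbf{Output:} $(x^*,y^*)$.
\medskip\hrule
\caption{The algorithm \textsc{AverageAndRound}. Throughout,
$\protect\underline{\lambda}$ and $\protect\overline{\lambda}$ are the
parameters of the current solutions $\protect\underline{z}$ and
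$\protect\overline{z}$.}
\label{f-alg}
\end{figure}

The form of the input is no restriction. If a rank-1 game is given as
$(A,B)$, choose a nonzero entry of $A+B$, let $a$ be its column, and let
$b\T$ be its row divided by that entry. If $A,a,b$ are rational and $s$
is the product of all their denominators, replace them by $s^2A$, $sa$,
$sb$. This \emph{scaling} multiplies both payoff matrices by $s^2$ and
does not change the equilibria.

\begin{theorem}
\label{t-main}
Let $A\in\mathbb{Q}^{m\times n}$, $a\in\mathbb{Q}^m$ and
$b\in\mathbb{Q}^n$ have total bit length~$L$. After scaling,
\textsc{AverageAndRound} computes an exact Nash equilibrium of the game
$(A,-A+ab\T)$, which may be degenerate, in time polynomial in~$L$.
\end{theorem}

\begin{proof}
The solutions in lines 1 and~3 exist by Lemma~\ref{l-exist}. Since
$-K\le x\T a\le K$ for every $x\in X$, condition (\ref{signs}) holds
after line~1, and line~4 preserves it. The difference
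$\hi\lambda-\lo\lambda$ starts at $2K$ and is halved in each iteration,
so the loop ends after
\begin{equation}
\label{T}
T=\lfloor\log_2(2K^2\Delta^2)\rfloor+1=O(d\log(dK))
\end{equation}
iterations. By Lemma~\ref{l-mix}, the average in line~5 then gives
$p\in P$ and $q\in Q$ with $g(p,q)<1/\Delta^2$. Hence $g(p^*,q^*)=0$ by
Lemma~\ref{l-round}, and $(x^*,y^*)$ is a Nash equilibrium by
Lemma~\ref{l-gap}.

After scaling, $\log K$ and $d$ are $O(L)$, so $T$ is polynomial in~$L$.
Each parameter $\lambda$ in lines 1 and~3 is an integer multiple of
$2^{-T}$ in $[-K,K]$, and the system (\ref{feas}), (\ref{tight}) depends
only on $A$, $b$ and~$\lambda$. So each of these $T+2$ systems has
polynomial bit length and is solved in polynomial time. In particular,
$\lo z$ and $\hi z$ have polynomial bit length. What remains is one
convex combination and two LPs, which also take polynomial time.
\end{proof}

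\section{An example}
\label{s-example}

The following game shows that the average in line~5 may fail to be an
equilibrium however long the search runs. Let $a\T=(1,3)$ and
$b\T=(1,-1)$, and
\[
A=\begin{bmatrix}2&0\\0&2\end{bmatrix},\qquad
B=-A+ab\T=\begin{bmatrix}-1&-1\\ \phantom{-}3&-5\end{bmatrix},
\]
so that $K=5$. If $x_2>0$, then the only best response of player~2 is
the first column, to which player~1 responds with the first row. The
equilibria are therefore the pairs with $x=(1,0)$ and $y_1\ge\frac12$.
In the following two ranges, the solution $z$ at $\lambda$ is unique:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
 & x & v & y & u & h(z)\\ \hline
-1<\lambda<1 & (\frac{1+\lambda}2,\frac{1-\lambda}2) & -1 &
(\frac12,\frac12) & 1 & 2(1-\lambda)>0\\
\lambda>1 & (1,0) & \lambda-2 & (1,0) & 2 & 1-\lambda<0
\end{array}
\]
The first midpoint is $0$. The search then closes in on $\lambda=1$ but
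never tests it, because all midpoints are of the form $5k/2^t$ with
integers $k$ and~$t$. The strategies $\lo y=(\frac12,\frac12)$ and
$\hi y=(1,0)$ do not approach each other. This is convergence to a
breakpoint, one of the two obstacles to a plain binary search that
AGMSvS point out.

In line~5 we have $0<\theta<1$. The average has $x_2>0$ and $y_2>0$, so
it is not an equilibrium. It satisfies $u=1+\theta$ and $b\T y=\theta$.
The vertices of $P$ are $((1,0),-1)$ and $((0,1),3)$, where $g(\cdot,q)$
takes the values $0$ and $4-2\theta$. So line~6 returns $x^*=(1,0)$.
Line~7 then minimizes $u-2y_1$ over $Q$ and returns
$y^*=(\frac12,\frac12)$ or $y^*=(1,0)$. Both give an equilibrium.

\section{Conclusions}
\label{s-conclusions}

We end with two remarks and a question. First, the averaging step
tolerates inexact solutions. If (\ref{tight}) is weakened to
$u+v\le\lambda b\T y+\eta$, which allows a duality gap of $\eta$ in each
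zero-sum game, then the calculation (\ref{key}) gives
$g(p,q)\le\eta+K(\hi\lambda-\lo\lambda)$. For $0<\varepsilon\le\frac12$,
a strategy pair where neither player can gain more than $\varepsilon$ is
thus obtained from $O(\log(K/\varepsilon))$ zero-sum games, each solved
by any method to a duality gap of $\varepsilon/2$.

Second, the longer analysis of AGMSvS yields more than
Theorem~\ref{t-main}. It describes all equilibria of the game, and it
lets their search stop as soon as it meets a face that contains one. Our
search always runs for the $T$ iterations in (\ref{T}), and we do not
claim that it is faster in practice.

The number $T$ grows with the bit length of the payoffs. We do not know
whether a rank-1 game can be solved with a number of arithmetic
operations and calls to an LP solver that is polynomial in $m$ and $n$
alone.

\end{document}
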